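# Contextual Bandits with Single Crossing: Cross-Learning Rates without Cross-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contextual bandit with $C$ contexts and $K$ actions has minimax regret $\tilde\Theta(\sqrt{CKT})$ over $T$ rounds. Balseiro, Golrezaei, Mahdian, Mirrokni and Schneider removed the factor $C$ under *cross-learning*, where playing an action also reveals its reward in other contexts. In their main application, bidding in first-price auctions, this requires the bidder's value to be independent of the competing bids. They left the correlated case open.

We show that no such feedback is needed when mean rewards satisfy the *single-crossing* condition of economic theory. With ordinary bandit feedback and i.i.d. contexts from an unknown distribution, a polynomial-time algorithm has regret $\tilde O(\sqrt{KT})$ against all policies. The condition is purely ordinal and involves no smoothness. Under the stronger condition of increasing differences, the same rate holds when either the contexts or the rewards are adversarial. For first-price auctions with affiliated values, we obtain regret $\tilde O(T^{2/3})$ from the bidder's own utility, even with common values. With private values and announced winning bids, we obtain $\tilde O(\sqrt T)$. Both rates are optimal already under independence. If affiliation is weakened to stochastic monotonicity, the first rate deteriorates to $\Omega(T^{3/4})$.

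**Keywords:** contextual bandits, single crossing, affiliation, first-price auctions

## 1. Introduction

A learner facing a contextual bandit sees a context, chooses one of $K$ actions, and observes the reward of that action. Its benchmark is the best mapping from contexts to actions. If the $C$ contexts are unrelated, each must be learned separately, and the regret is of order $\sqrt{CKT}$.

Balseiro et al. (2018) observed that in strategic settings the context is often the learner's private type. The learner may then be able to compute what its action would have earned under other types. This *cross-learning* reduces the regret to $\tilde O(\sqrt{KT})$. The computation is valid, however, only if the learner's type carries no information about its environment.

We study a different feature of these settings, one that survives such dependence. Types and actions are ordered, and if a low type prefers the higher of two actions, then a high type does not prefer the lower. This *single-crossing* condition underlies much of auction theory, screening and monotone comparative statics (Milgrom and Shannon 1994, Athey 2001). It says nothing about the size of any reward. We show that it nevertheless gives the same regret as complete cross-learning, up to logarithms.

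### 1.1. Bidding against Correlated Competition

A bidder in a first-price auction who has value $c$ and bids $b$ earns $(c-b)\mathbb I(h\le b)$, where $h$ is the highest competing bid. Cross-learning reuses the outcome $\mathbb I(h\le b)$ for other values. This is incorrect when $c$ and $h$ are dependent, and Balseiro et al. measured a correlation of about $0.4$ in ad-exchange data. They noted that arbitrary dependence forces the bidder to learn each value separately, and asked for a model of dependence that permits better.

The standard model of dependence in auctions is *affiliation* (Milgrom and Weber 1982). It is nonparametric and includes common values. It invalidates cross-learning but preserves a form of single crossing. We prove that it costs the bidder only logarithmic factors.

### 1.2. Main Contributions

In the first three results, the learner sees only the reward it receives.

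- **Stochastic rewards, stochastic contexts.** Under single crossing, the algorithm CUT.SC has regret $\tilde O(\sqrt{KT})$ (Theorem 1). This is our main result.
- **Stochastic rewards, adversarial contexts.** Under increasing differences, EXP4.ID has regret $\tilde O(\sqrt{KT\log C})$ (Theorem 2). It also works when the order of the contexts is known only to belong to a given class.
- **Adversarial rewards, stochastic contexts.** Under increasing differences, EXP4.ID-A has regret $\tilde O(\sqrt{KT})$ without knowing the context distribution (Theorem 3).
- **First-price auctions.** We determine the optimal regret under affiliation, up to logarithms, in two feedback models (Theorems 4 and 5). A weaker form of positive dependence does not suffice (Theorem 6).

| Setting | Earlier result and its assumption | This paper | Lower bound |
|---|---|---|---|
| Contextual bandits | $\tilde O(\sqrt{KT})$, cross-learning | $\tilde O(\sqrt{KT})$, single crossing | $\Omega(\sqrt{KT})$ |
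| Bidding, own utility seen | $\tilde O(T^{2/3})$, independence | $\tilde O(T^{2/3})$, affiliation | $\Omega(T^{2/3})$ |
| Bidding, winning bid seen | $\tilde O(\sqrt T)$, independence | $\tilde O(\sqrt T)$, affiliation | $\Omega(\sqrt T)$ |

*Table 1. The lower bounds are from Auer et al. (2002), Balseiro et al. (2018) and Han et al. (2020), respectively. Their hard instances satisfy our assumptions.*

Single crossing implies that some optimal policy is monotone. Running EXP4 over monotone policies gives only $\tilde O(\sqrt{\min\{C,K\}KT})$, and hence $\tilde O(T^{3/4})$ for bidding. To our knowledge, these were the best bounds available under our assumptions.

### 1.3. Related Work

Schneider and Zimmert (2023) extended the $\tilde O(\sqrt{KT})$ cross-learning bound to adversarial rewards with an unknown context distribution. Han, Zhou and Weissman (2020) obtained regret $\tilde O(\sqrt T)$ from winning-bid feedback. They use monotonicity of the optimal bid *together with* cross-learning, and so need independence. Theorem 5 borrows their rule of submitting the lowest bid not yet eliminated. Kumar, Schneider and Sivan (2024) exploit monotone strategies under full information.

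Badanidiyuru, Feng and Guruganesh (2023) allow dependence through a linear model with log-concave noise. Aggarwal, Fikioris and Zhao (2024) allow arbitrary dependence under full information, against Lipschitz policies. Cesa-Bianchi et al. (2017) study Lipschitz policies under partial feedback. Chatterjee and Sen (2021) study two arms whose mean rewards are monotone in the context, which is a different shape constraint.

Several ingredients of our algorithms have earlier sources. Recursive splitting is the classical way to find the row maxima of a totally monotone matrix (Aggarwal et al. 1987), where entries are exact and can be queried at will. Our random accuracies resemble precision sampling (Andoni, Krauthgamer and Onak 2011). EXP4.ID uses the stationary-distribution device of Blum and Mansour (2007). EXP4.ID-A uses a minimax step in the manner of Blackwell (1956).

## 2. Model and Preliminaries

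### 2.1. Contextual Multi-Armed Bandits

In round $t$ the learner sees a context $c_t\in\mathbb R$, pulls an arm $I_t\in[K]$, and observes only $r_{I_t,t}(c_t)\in[0,1]$. Its regret is
$$\mathrm{Reg}=\sup_{\pi}\ \mathbb E\sum_{t=1}^T\big(r_{\pi(c_t),t}(c_t)-r_{I_t,t}(c_t)\big),$$
where $\pi$ ranges over all measurable maps from contexts to arms.

*Stochastic* rewards are drawn afresh in each round from a law that depends only on the arm and the context, with mean $\mu_i(c)$. *Adversarial* rewards are fixed before play. *Stochastic* contexts are i.i.d. from an unknown distribution. *Adversarial* contexts may depend on the past.

We assume $2\le K\le T$ and put $\Lambda=\lceil\log_2T\rceil+2$. For a set $A$ of arms, write $M_A(c)=\max_{i\in A}\mu_i(c)$, and let $M^*=M_{[K]}$. Constants in $O(\cdot)$ are absolute.

### 2.2. Single Crossing and Increasing Differences

**Definition 1 (Single Crossing).** A *reversal* consists of contexts $c<c'$ and arms $i<j$ with $\mu_j(c)>\mu_i(c)$ and $\mu_i(c')>\mu_j(c')$. The rewards are *single crossing* if every reversal satisfies $\mu_j(c)\le\mu_1(c)$ and $\mu_i(c')\le\mu_1(c')$.

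The condition of Milgrom and Shannon forbids all reversals, so it implies Definition 1. We treat arm 1 as an outside option and tolerate reversals among arms that do not improve on it. This relaxation follows Reny and Zamir (2004) and is needed for common values.

**Definition 2 (Increasing Differences).** The rewards have *increasing differences* if $\mu_j(c)-\mu_i(c)$ is nondecreasing in $c$ whenever $i<j$.

Increasing differences rule out reversals, and they make the largest optimal arm nondecreasing in $c$.

### 2.3. Two Standard Tools

For stochastic contexts, we break ties with independent uniform labels. The algorithms of Section 3 then use contexts only through comparisons. By the quantile transform, their analysis may assume that contexts are uniform on $[0,1]$. We write $|S|$ for the probability of an interval $S$.

**Lemma 1 (Grid).** *Let $N\le 2T$. From $O(\Lambda N)$ contexts one can split $[0,1]$ into $N$ consecutive cells so that, with probability at least $1-T^{-2}$, every union of $s$ consecutive cells has probability within $\sqrt s/(2N)$ of $s/N$.*

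We always take $N$ to be a power of two. A *block of scale $s$* is a dyadic run of $2^s$ cells, and its *nominal mass* is $w(B)=2^s/N$. On the event of Lemma 1, $w(B)/2\le|B|\le 3w(B)/2$.

An *auditor* is a copy of EXP4-IX (Neu 2015) with a finite set $\mathcal E$ of experts and a learning rate $\eta$. It keeps a distribution $q$ over experts, determined by its earlier calls. When it is called in round $t$, each expert $e$ recommends an arm $a_t(e)$. The auditor plays the recommendation of an expert drawn from $q$.

**Lemma 2 (Auditors).** *Let $k_t$ be the number of distinct recommended arms, and let $m_t(a)$ be the conditional mean reward of arm $a$. Even if the calls and recommendations are chosen adaptively,*
$$\mathbb E\max_{e}\sum_{\text{calls }t}\big(m_t(a_t(e))-m_t(I_t)\big)\le\frac{2\ln|\mathcal E|}{\eta}+2\eta\,\mathbb E\sum_{\text{calls }t}k_t .$$

Both lemmas are proved in Appendix A.

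## 3. Algorithms without Cross-Learning

### 3.1. CUT.SC Algorithm for Stochastic Rewards and Contexts

With exact rewards, we would find the context at which the upper half of the arms overtakes the lower half, cut there, and recurse. With noise, even the first cut looks too expensive. Each arm may stand out only on its own $1/K$ fraction of the contexts. Examining all $K^2$ combinations to accuracy $\varepsilon$ takes $K^2/\varepsilon^2$ rounds.

We instead rank the arms at random. On a block of mass $w$, we measure the arm of rank $k$ only to accuracy $\varepsilon(1+k/(Kw))$. This takes about $K/\varepsilon^2$ rounds in total. Our rule for placing the cut lets any arm that is measured accurately enough stop the cut from passing it. The chance that an arm can do so is proportional to the loss that passing it would cause. The expected loss before the cut is stopped is therefore small.

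#### 3.1.1. Description of CUT.SC

**Menus.** We arrange sets of arms, called *menus*, in a binary tree with root $[K]$.

- A menu with at least three arms has the form $A=\{1\}\cup J$, where $J\subseteq\{2,\dots,K\}$ is an interval. Let $J^-$ and $J^+$ be the lower and upper halves of $J$. The children are $A^\pm=\{1\}\cup J^\pm$.
- A menu $A=\{1,i\}$ has $J=A$. Its children are the leaves $A^-=J^-=\{1\}$ and $A^+=J^+=\{i\}$.

The tree has depth at most $\Lambda$. The sizes $|J|$ at any one depth sum to at most $2K$. The algorithm gives each menu a *territory* $S_A$, which is a run of cells.

**Tests.** Let $\sigma$ be a reference policy. The test $(B,i)$ with tolerance $\Delta$ uses successive rounds whose context lies in block $B$. In these rounds it alternately plays $i$ and $\sigma(c_t)$. After $m$ pairs, let $\hat a$ be the average reward of $i$ minus that of $\sigma$, and let $\omega=4\sqrt{\Lambda/m}$. The test stops as soon as
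$$\omega\le\max\{\Delta,\ -\hat a/(9\Lambda)\},$$
and reports $[\hat a-\omega,\hat a+\omega]$. One arm *beats* another on $B$ if its reported interval lies strictly above the other's.

**Cuts.** Consider a menu with territory $S$ whose arms $i\in J$ have distinct ranks $k_i\in\{1,\dots,|J|\}$.

- For $i\in J^-$, let $x_i$ be the smallest right endpoint of a block on which an arm of $J^+$ beats $i$. If there is none, let $x_i=\sup S$.
- For $j\in J^+$, let $x_j$ be the largest left endpoint of a block on which an arm of $J^-$ beats $j$. If there is none, let $x_j=\inf S$.

With the conventions $\max\emptyset=\inf S$ and $\min\emptyset=\sup S$, put
$$\alpha_k=\max\{x_i:i\in J^-,\,k_i\le k\},\qquad \beta_k=\min\{x_j:j\in J^+,\,k_j\le k\}.$$
The *cut* is $\theta=\max_k\min\{\alpha_k,\beta_k\}$. Since $\alpha_k$ is nondecreasing and $\beta_k$ is nonincreasing,
$$\min\{\alpha_k,\beta_k\}\le\theta\le\max\{\alpha_k,\beta_k\}\quad\text{for every }k.\tag{1}$$

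> **Algorithm 1 (CUT.SC).** Start with a constant policy $\sigma$. For $\varepsilon=1,\frac12,\frac14,\dots$, run the following phase.
>
> 1. Let $N$ be the power of two in $[K/\varepsilon,2K/\varepsilon)$, and let $n=\lceil C_0\Lambda K/\varepsilon^2\rceil$ for a large constant $C_0$. Play $\sigma$ for $n$ rounds and build a grid of $N$ cells. Give all cells to the root.
> 2. For each depth $0,\dots,\Lambda-1$, process its non-leaf menus in parallel:
>    - Each menu draws a uniformly random ranking of its set $J$.
>    - For each scale $0,\dots,\Lambda-1$, make a *pass* of $n$ rounds. On every block $B\subseteq S_A$ of this scale, run the tests $(B,i)$, $i\in J$, one after another, with tolerances $\Delta(B,i)=\varepsilon\big(1+\frac{k_i}{Kw(B)}\big)$. Omit tests whose tolerance exceeds 1, and discard tests unfinished at the end of the pass. Play $\sigma$ in all rounds not used by a test.
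>    - Each menu computes its cut $\theta$. The part of $S_A$ left of $\theta$ goes to $A^-$, and the rest goes to $A^+$.
> 3. Replace $\sigma$ by the policy that plays each leaf's arm on that leaf's territory.

#### 3.1.2. Regret of CUT.SC

**Theorem 1 (Regret of CUT.SC).** *Suppose rewards are stochastic and single crossing, and contexts are stochastic. Then CUT.SC has regret $O(\sqrt{KT}\log^{7/2}T)$.*

#### 3.1.3. Proof of Theorem 1

If the first phase does not finish, then $T=O(\Lambda^3K)$ and the bound is trivial. Otherwise we let the last phase run to completion, which can only increase the regret. Each phase is at most four times as long as the preceding one. So every phase has length at most $4T$, and
$$1/\varepsilon=O\big(\sqrt{T/(\Lambda^3K)}\big),\qquad N\le T.\tag{2}$$

The next lemma contains all that we use about single crossing.

**Lemma 3 (Structure of a Menu).** *Let $A$ be a non-leaf menu.*

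*(a) Let $i\in J^-$, $j\in J^+$ and $c<c'$. If $\mu_j(c)>M_{A^-}(c)$, then $\mu_j(c')\ge\mu_i(c')$. If $\mu_i(c')>M_{A^+}(c')$, then $\mu_i(c)\ge\mu_j(c)$.*

*(b) There are disjoint, possibly empty intervals $P_i$, $i\in J$, arranged from left to right in the order of $i$, such that $M_A=\mu_i$ on $P_i$. Outside their union, $M_A=M_{A^-}=M_{A^+}$.*

*Proof.* A failure of the first claim in (a) is a reversal with $\mu_j(c)>\mu_1(c)$, because $1\in A^-$. A failure of the second is a reversal in which either $1\in A^+$, so that $\mu_i(c')>\mu_1(c')$, or $i=1$, so that $\mu_j(c)>\mu_1(c)$. Definition 1 excludes all of these.

By (a), $M_{A^+}-M_{A^-}$ is never positive at one context and negative at a larger one. Hence $M_A=M_{A^-}$ on an initial interval and $M_A=M_{A^+}$ on the rest. Recursing, we obtain one interval for each leaf below $A$, on which that leaf's arm attains $M_A$. Each arm of $J$ labels exactly one such leaf, and these leaves occur in increasing order. Other leaves occur only when $|A|\ge3$. They are labeled by arm 1, which then belongs to both children. ∎

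Fix a phase. For a test $(B,i)$, let $a$ be the average of $\mu_i(c)-\mu_{\sigma(c)}(c)$ over $B$, and let $d=\max\{-a,0\}$. Let $\mathcal G$ be the event that:

- the conclusion of Lemma 1 holds;
- $|\hat a-a|\le\omega$ at all times in all tests;
- each block $B$ is visited at least $nw(B)/4$ times in each pass of its scale.

The reward differences in a test are i.i.d., lie in $[-1,1]$, and have mean $a$. On a valid grid, the expected number of visits to $B$ in a pass is at least $nw(B)/2\ge C_0\Lambda/4$. Hoeffding's inequality, the Chernoff bound and a union bound give $\Pr[\mathcal G]\ge1-O(T^{-2})$.

**Lemma 4 (Bounding the Cost of Tests).** *On $\mathcal G$, every test finishes, with final radius $\omega\le\max\{\Delta,d/(8\Lambda)\}$. If $m$ denotes the number of pairs a test uses, then the sum of $md$ over the phase is $O(\Lambda^5K/\varepsilon)$.*

*Proof.* If $\omega\le-\hat a/(9\Lambda)$, then $9\Lambda\omega\le d+\omega$. This gives the bound on the radius. Conversely, the stopping condition holds once $\omega\le\max\{\Delta,d/(10\Lambda)\}$. Thus $m\le17\Lambda/\max\{\Delta,d/(10\Lambda)\}^2$, which yields
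$$m\le17\Lambda/\Delta^2,\qquad md\le170\Lambda^2/\Delta.$$
For a block of nominal mass $w$,
$$\sum_i\frac1{\Delta(B,i)^2}\le\frac1{\varepsilon^2}\int_0^\infty\Big(1+\frac x{Kw}\Big)^{-2}dx=\frac{Kw}{\varepsilon^2},\qquad \sum_i\frac1{\Delta(B,i)}\le\frac{Kw}\varepsilon\sum_{k\le K}\frac1k\le\frac{\Lambda Kw}\varepsilon .$$
The tests on the block therefore need at most $34\Lambda Kw/\varepsilon^2\le nw/4$ visits, so they finish. They contribute $O(\Lambda^3Kw/\varepsilon)$ to the sum. The blocks of a pass have total nominal mass at most 1, and there are $\Lambda^2$ passes. ∎

Let $Z_A=\int_{S_A}(M^*-M_A)$ be the loss from restricting the territory of $A$ to the arms of $A$. The following lemma is the main step.

**Lemma 5 (Bounding the Loss of a Cut).** *For each non-leaf menu $A$ there is a random variable $Y\ge0$ with $\mathbb EY\le2$ such that, on $\mathcal G$,*
$$Z_{A^-}+Z_{A^+}\le\Big(1+\frac1\Lambda\Big)Z_A+8\varepsilon|S_A|+O\Big(\frac{\Lambda\varepsilon|J|}K\Big)(1+Y).$$

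*Proof.* Write $S=S_A$. We have
$$Z_{A^-}+Z_{A^+}-Z_A=\int_{S\cap[0,\theta)}(M_A-M_{A^-})+\int_{S\cap[\theta,1]}(M_A-M_{A^+}).\tag{3}$$
We bound the first integral. By Lemma 3(b), its integrand vanishes outside the intervals $P_j$ with $j\in J^+$.

For a block $B\subseteq P_j\cap S$ with $j\in J^+$, let $g(B)$ and $z(B)$ be the averages over $B$ of $\mu_j-M_{A^-}$ and $M^*-M_A$. Put
$$\rho(B)=\frac{Kw(B)}{8\varepsilon}\Big(g(B)-8\varepsilon-\frac{z(B)}\Lambda\Big).$$
These quantities are determined before $A$ draws its ranking. Call $B$ *decisive* if $k_j<\rho(B)$. Equivalently, $g(B)>8\Delta(B,j)+z(B)/\Lambda$.

*Step 1: on $\mathcal G$, a decisive block $B$ forces $\theta\le\sup B$.* Let $\Delta=\Delta(B,j)$, and take $i\in J^-$ with $k_i\le k_j$. Both $i$ and $j$ are tested on $B$, with tolerances at most $\Delta<1$.

Index the quantities of these two tests by their arms, and let $\gamma=a_j-a_i\ge g(B)$. Since $\mu_j=M_A$ on $B$, we have $d_j\le z(B)$ and $d_i\le z(B)+\gamma$. Lemma 4 gives
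$$2(\omega_i+\omega_j)\le4\Delta+\frac{2z(B)+\gamma}{4\Lambda}<\frac{g(B)}2+\frac\gamma4<\gamma .$$
So $j$ beats every such $i$ on $B$, and $\alpha_{k_j}\le\sup B$.

Since $g(B)>0$, some $c\in B$ has $\mu_j(c)>M_{A^-}(c)$. By Lemma 3(a), no arm of $J^-$ has a larger mean than $j$ at any context $c'\ge c$. Any block on which such an arm beats $j$ must therefore begin to the left of $c$. Thus $\beta_{k_j}\le x_j\le\sup B$. Now (1) proves the claim.

*Step 2: the loss in terms of ranks.* Let $\ell_j$ be the number of ranks $k\in\{1,\dots,|J|\}$ such that $k<\rho(B)$ for some block $B\subseteq P_j\cap S$. Arm $j$ has a decisive block exactly when $k_j\le\ell_j$. Let $\tau$ be the smallest such $j\in J^+$, or $\infty$ if there is none. By Step 1, the intervals $P_j$ with $j>\tau$ do not meet $[0,\theta)$.

Every non-decisive block $B\subseteq P_j\cap S$ has $\rho(B)\le\ell_j+1$. If $\ell_j<|J|$, this follows from the definition of $\ell_j$. Otherwise it follows from $\rho(B)\le k_j\le|J|$.

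Remove the last cell from $S\cap[0,\theta)$. The intersection of the remainder with $P_j$ is a disjoint union of at most $2\Lambda$ blocks and at most two partial cells. These blocks end strictly before $\theta$, so none is decisive. Each contributes
$$|B|g(B)\le8\varepsilon|B|+\frac1\Lambda\int_B(M^*-M_A)+\frac{12\varepsilon}K(\ell_j+1).$$
The removed cell and the partial cells have total probability $O(|J|/N)=O(\varepsilon|J|/K)$. With $p_j=\ell_j/|J|$, the first integral in (3) is therefore at most
$$\int_{S\cap[0,\theta)}\Big(8\varepsilon+\frac{M^*-M_A}\Lambda\Big)+O\Big(\frac{\Lambda\varepsilon|J|}K\Big)\Big(1+\sum_{j\in J^+,\,j\le\tau}p_j\Big).\tag{4}$$

*Step 3: averaging over the ranking.* Fix $j\in J^+$. Reveal the ranks of the arms $j'<j$ of $J^+$ in decreasing order of $\ell_{j'}$. If no arm revealed before $j'$ has a decisive block, then ranks $1,\dots,\ell_{j'}$ are all still free. So $j'$ has a decisive block with conditional probability at least $p_{j'}$. It follows that $\Pr[\tau\ge j]\le\prod_{j'<j}(1-p_{j'})$, and
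$$\mathbb E\sum_{j\le\tau}p_j\le\sum_jp_j\prod_{j'<j}(1-p_{j'})\le1 .$$

Lemma 3, the points $x_i$, and (1) are symmetric under reversing both orders. The second integral in (3) thus obeys the mirror image of (4). Adding the two bounds proves the lemma, with $Y$ the total of the two sums. ∎

Sum Lemma 5 over the menus of one depth, carrying earlier leaves along unchanged. The expectation of $\mathbb I(\mathcal G)\sum_AZ_A$ starts at zero. At each depth it is multiplied by at most $1+1/\Lambda$ and increased by $O(\Lambda\varepsilon)$. The policy produced by the phase therefore has expected regret $O(\Lambda^2\varepsilon)$ per round. The same bound holds for the reference policy $\sigma$, which was produced with accuracy $2\varepsilon$. In the first phase this is trivial.

The expected regret of the phase is that of playing $\sigma$ throughout, plus $-a$ for each pull of a tested arm. By Lemma 4 it is at most
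$$(\Lambda^2+1)n\cdot O(\Lambda^2\varepsilon)+O(\Lambda^5K/\varepsilon)+4T\Pr[\mathcal G^c]=O(\Lambda^5K/\varepsilon).$$
Summing over phases and using (2) gives $O(\Lambda^{7/2}\sqrt{KT})$. ∎

### 3.2. EXP4.ID Algorithm for Adversarial Contexts

Here the learner need not know the order on the contexts. It is given a finite family $\mathcal H$ of sets of contexts that includes $\{c':c'\ge c\}$ and $\{c':c'\le c\}$ for every $c$. For $C$ contexts in a known order, $|\mathcal H|\le2C$ suffices. For $C$ points of $\mathbb R^d$ ordered by an unknown linear score, halfspaces give $\ln|\mathcal H|=O(d\log C)$.

By duplicating the last arm, assume $K=2^L$. For a dyadic interval $J\ne[K]$ of arms, let $J'$ be its sibling.

> **Algorithm 2 (EXP4.ID).** Give each $J$ an auditor with rate $\eta=|J|^{-1}\sqrt{LK\ln(K|\mathcal H|)/T}$. It is called with a *pivot* arm in $J$. Expert $(H,j)\in\mathcal H\times J'$ recommends $j$ if $c_t\in H$, and the pivot otherwise. One further expert always recommends the pivot.
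>
> In round $t$, consider the following Markov chain on arms. From arm $i$, choose uniformly one of the $L$ intervals $J\ni i$, and move to the arm that its auditor would draw with pivot $i$. Draw a pivot $Y_t$ from a stationary distribution of this chain. Make one step from $Y_t$ by calling the chosen auditor, and play the resulting arm.

**Theorem 2 (Regret of EXP4.ID).** *Suppose rewards are stochastic with increasing differences, and contexts are adversarial. Then EXP4.ID has regret $O\big(\sqrt{KT\log(K|\mathcal H|)}\,\log^{5/2}T\big)$.*

*Proof.* Let $\mathcal T_J$ be the set of rounds in which the auditor of $J$ is called. Define
$$D_J=\max_e\sum_{t\in\mathcal T_J}\big(\mu_{a_t(e)}(c_t)-\mu_{Y_t}(c_t)\big)\ge0 .$$
By stationarity, $\mathbb E\mu_{Y_t}(c_t)=\mathbb E\mu_{I_t}(c_t)$. Each round belongs to exactly one $\mathcal T_J$, so $\mathbb E\sum_JD_J$ is the total regret of the auditors. The $K/2^s$ auditors with $|J|=2^s$ receive $T/L$ calls in expectation, each with $k_t\le2^{s+1}$. Lemma 2 gives
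$$\mathbb E\sum_JD_J\le6\sqrt{LKT\ln(K|\mathcal H|)}.$$

For $t\in\mathcal T_J$, let $g_t=\max\{M_{J'}(c_t)-M_J(c_t),0\}$. Suppose $J'$ lies above $J$; the other case is symmetric. Sort $\mathcal T_J$ by decreasing context, and let $t$ be the $m$-th round in this order. If $g_t>0$, let $j$ be the best arm of $J'$ at $c_t$. Every $t'\in\mathcal T_J$ with $c_{t'}\ge c_t$ satisfies
$$\mu_j(c_{t'})-\mu_{Y_{t'}}(c_{t'})\ge\mu_j(c_t)-\mu_{Y_{t'}}(c_t)\ge g_t .$$
The expert $(\{c\ge c_t\},j)$ thus shows that $D_J\ge mg_t$. Summing over $m$ gives $\sum_{t\in\mathcal T_J}g_t\le(1+\ln T)D_J$.

Given $Y_t$, the $L$ equally likely values of $g_t$ telescope to $M^*(c_t)-\mu_{Y_t}(c_t)$. Hence
$$\mathrm{Reg}=L\,\mathbb E\sum_tg_t\le L(1+\ln T)\,\mathbb E\sum_JD_J.\qquad∎$$

### 3.3. EXP4.ID-A Algorithm for Adversarial Rewards

When rewards change over time, we cannot compare different rounds as above. The pivot now becomes an entire monotone policy, and the auditors check local deviations from it.

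Identify the cells of a grid with $[N]$, where $N=2^L$. Extend each nondecreasing $\pi:[N]\to[K]$ to all integers, with value $1$ on the left and $K$ on the right. For a block $B$ of scale $s<L$, let $B^+$ and $B^-$ be the runs of $2^{s+1}$ integers immediately to the right and left of the parent block of $B$. Each is either a block or disjoint from $[N]$.

Every pair $(B,\pm)$ has an auditor with expert set $[K]$. Let $q=(q_{B,\pm})$ be a collection of distributions over experts. For a matrix $f$ and a distribution $\xi$ on cells, define
$$\Gamma_\xi(f,\pi,q)=\sum_{B,\pm}\ \sum_{x\in B}\xi(x)\,\mathbb E\Big[f\big(x,\operatorname{med}\{\pi(x),b,\pi(y)\}\big)-f(x,\pi(x))\Big].$$
Here $b\sim q_{B,\pm}$, the point $y$ is uniform on $B^\pm$, and med denotes the median. Let $\lambda$ be uniform on $[N]$. Let $\mathcal F$ be the polytope of matrices in $[0,1]^{N\times K}$ with increasing differences.

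Each $f\in\mathcal F$ has a nondecreasing optimal policy $\pi$, for which $\Gamma_\lambda(f,\pi,q)\le0$. By the minimax theorem, for each $q$ there is a distribution $Q$ over nondecreasing policies with
$$\mathbb E_{\pi\sim Q}\,\Gamma_\lambda(f,\pi,q)\le0\quad\text{for all }f\in\mathcal F.\tag{5}$$

> **Algorithm 3 (EXP4.ID-A).** Use epochs of lengths $n=1,2,4,\dots$. From the contexts of the previous epoch, build a grid with $N=\Theta(n/\Lambda)$ cells. If this does not give $N\ge K$, play arbitrarily. Otherwise start new auditors, with rate $\eta=2^{-s}N\sqrt{L\ln K/(Kn)}$ at scale $s$. In each round:
>
> 1. Draw $\pi_t$ from a distribution satisfying (5) for the auditors' current distributions $q_t$.
> 2. Observe the cell $x_t$. Draw a scale $s<L$ and a sign uniformly. Let $B\ni x_t$ be the block of scale $s$, and draw $y$ uniformly from $B^\pm$.
> 3. If $\pi_t(y)=\pi_t(x_t)$, play this arm. Otherwise call auditor $(B,\pm)$, with expert $b$ recommending $\operatorname{med}\{\pi_t(x_t),b,\pi_t(y)\}$.

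**Theorem 3 (Regret of EXP4.ID-A).** *Suppose rewards are adversarial and have increasing differences in every round, and contexts are stochastic. Then EXP4.ID-A has regret $O(\sqrt{KT}\log^2T)$.*

The proof, in Appendix A.3, is a multiscale version of a familiar argument from mechanism design: under increasing differences, local incentive constraints imply global ones.

## 4. Applications of Single Crossing

### 4.1. Bidding in First-price Auctions

In each round a triple $(c,h,V)$ is drawn i.i.d. from an unknown law. Here $c$ is the bidder's signal, $h\in[0,1]$ is the highest competing bid, and $V\in[0,1]$ is the item's value. The bidder sees $c$. It then abstains, or bids $b\in[0,1]$ and earns $(V-b)\mathbb I(h\le b)$. Values are *private* if $V=c$. Regret is measured against all maps from signals to decisions.

Let $G(b\mid c)=\Pr[h\le b\mid c]$ and $\bar V(c,h)=\mathbb E[V\mid c,h]$. We assume:

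- **(A1)** $G(b\mid c')\,G(b'\mid c)\le G(b\mid c)\,G(b'\mid c')$ whenever $c\le c'$ and $b\le b'$.
- **(A2)** $\bar V$ is nondecreasing in each argument.

Both hold when $(c,h,V)$ is affiliated (Milgrom and Weber 1982). Condition (A1) says that the law of $h$ given $h\le b'$ is stochastically increasing in $c$. Condition (A2) is automatic for private values.

**Theorem 4 (Bidding with Affiliated Values).** *Under (A1) and (A2), a bidder who observes only its signal and its own utility can achieve regret $\tilde O(T^{2/3})$. With private values, it suffices to observe whether it won.*

*Proof.* Let $U(c,b)$ be the expected utility of bid $b$ given signal $c$. For $b<b'$, define $\psi_c(h)=b-b'$ if $h\le b$, and $\psi_c(h)=\bar V(c,h)-b'$ otherwise. Then
$$U(c,b')-U(c,b)=\mathbb E[\psi_c(h)\mathbb I(h\le b')\mid c].$$
If $U(c,b)>0$, then $\bar V(c,b)>b$ by (A2). In that case
$$\psi_c\text{ is nondecreasing and at least }b-b'.\tag{6}$$

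Let arm 1 be abstention, followed by the bids $0,\delta,2\delta,\dots,1$. By (6), rounding a profitable bid up to this grid loses at most $\delta$.

We check Definition 1. Let $c<c'$. If $U(c,b)>0$, then either $G(b\mid c')=0$, or (A1) and (A2) give $\mathbb E[V\mid h\le b,c']\ge\mathbb E[V\mid h\le b,c]>b$. In both cases $U(c',b)\ge0$. So no reversal involves abstention.

Suppose bids $b<b'$ form a reversal at $c<c'$, with $U(c,b')>0$ or $U(c',b)>0$. The first alternative implies the second, because $U(c',b)>U(c',b')\ge0$. So $\psi_{c'}$ is nondecreasing by (6). Both $G(b'\mid c)$ and $G(b'\mid c')$ are positive, since the two bids have different utilities at both signals. By (A1) and then (A2),
$$\mathbb E[\psi_{c'}\mid h\le b',c']\ge\mathbb E[\psi_{c'}\mid h\le b',c]\ge\mathbb E[\psi_c\mid h\le b',c]>0 .$$
This contradicts $U(c',b')<U(c',b)$.

After rescaling utilities to $[0,1]$, Theorem 1 gives regret $\tilde O(\sqrt{T/\delta})+\delta T$. Take $\delta=1/\lceil T^{1/3}\rceil$. ∎

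Affiliation is equally harmless under the richer feedback studied by Han et al.

**Theorem 5 (Winning-Bid Feedback).** *With private values and (A1), a bidder who observes $\max\{b_t,h_t\}$ after each auction can achieve regret $\tilde O(\sqrt T)$.*

The proof is in Appendix A.4. Taking $b'=1$ in (A1) shows that higher values face stochastically higher competing bids. This consequence alone is not enough, as we prove in Appendix B.

**Theorem 6 (Lower Bound without Affiliation).** *Suppose values are private and the bidder observes only whether it won. Every algorithm has regret $\Omega(T^{3/4})$ on some instance in which $G(b\mid c)$ is nonincreasing in $c$.*

### 4.2. Other Applications

**Dynamic pricing with variable cost.** A seller sees a signal about a customer and posts a price. Suppose the signal, the cost of service and the willingness to pay are affiliated, as under adverse selection. Substitute $c=-\text{signal}$, $b=1-\text{price}$, $V=1-\text{cost}$ and $h=1-\text{willingness to pay}$. Theorem 4 then gives regret $\tilde O(T^{2/3})$ against all personalized prices, even if the cost is seen only after a sale.

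**Repeated Bayesian games.** Consider a game with bounded payoffs and $K$ actions that satisfies the single-crossing condition of Athey (2001). Against opponents using fixed monotone strategies, Theorem 1 gives regret $\tilde O(\sqrt{KT})$. Types may be correlated, and the player need not know its own payoff function.

## 5. Conclusion

For ordered contexts, single crossing gives the regret of complete cross-learning, up to logarithms, with no side observations. In particular, the optimal rates for bidding in first-price auctions extend from independent to affiliated values. We have not optimized the logarithmic factors. We do not know whether the ordinal condition suffices for adversarial contexts, or whether Theorem 5 extends to common values.

## Appendix A. Omitted Proofs

### A.1. Proof of Lemma 1

Take $Nm-1$ contexts and cut at every $m$-th order statistic. Uniform spacings are exchangeable. So the probability of $s<N$ consecutive cells is distributed as the $(sm)$-th smallest of $Nm-1$ uniform variables. A deviation of $\sqrt s/(2N)$ from $s/N$ requires a binomial variable of mean $O(sm)$ to deviate by $\Omega(m\sqrt s)$. This has probability $e^{-\Omega(m)}$. Take $m$ to be a large constant times $\Lambda$, and apply a union bound over at most $N^2$ runs. ∎

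### A.2. Proof of Lemma 2

We reproduce Neu's argument. Let $\ell_t$ be one minus the observed reward, and let $\bar\ell_t=1-m_t$. Let $p_t$ be the law of $I_t$. The auditor runs exponential weights with rate $\eta$ on the losses
$$\hat\ell_t(e)=\frac{\ell_t\,\mathbb I(a_t(e)=I_t)}{p_t(I_t)+\eta}.$$
For every $e$, the standard bound is
$$\sum_t\big(\langle q_t,\hat\ell_t\rangle-\hat\ell_t(e)\big)\le\frac{\ln|\mathcal E|}\eta+\frac\eta2\sum_t\langle q_t,\hat\ell_t^2\rangle .$$
The conditional means of $\langle q_t,\hat\ell_t^2\rangle$ and $\bar\ell_t(I_t)-\langle q_t,\hat\ell_t\rangle$ are at most $k_t$ and $\eta k_t$, respectively.

From $x/(1+x)\le\ln(1+x)$ we get $e^{\eta\hat\ell_t(e)}\le1+\eta\ell_t\mathbb I(a_t(e)=I_t)/p_t(I_t)$. Hence $\exp\big(\eta\sum_t(\hat\ell_t(e)-\bar\ell_t(a_t(e)))\big)$ is a supermartingale. Summing over $e$ and applying Jensen's inequality,
$$\mathbb E\max_e\sum_t\big(\hat\ell_t(e)-\bar\ell_t(a_t(e))\big)\le\frac{\ln|\mathcal E|}\eta.$$
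Adding these bounds proves the lemma. ∎

### A.3. Proof of Theorem 3

The epochs with $N<K$ cost $O(\min\{T,\Lambda K\})=O(\sqrt{\Lambda KT})$. Fix a later epoch and condition on the event of Lemma 1. Let $\nu$ be the true distribution over cells. Let $f_t\in\mathcal F$ be the matrix of cell averages of the rewards in round $t$.

The sum of all reward functions has increasing differences, so some best policy is nondecreasing. It is constant on all but at most $K$ cells. At a cost of $O(K/N)$ per round, we replace it by a nondecreasing $\pi^*:[N]\to[K]$.

**Local deviations dominate global ones.** We construct $q^*$, depending only on $\pi^*$, such that for all $f\in\mathcal F$ and all nondecreasing $\pi$,
$$\sum_x\lambda(x)\big(f(x,\pi^*(x))-f(x,\pi(x))\big)\le\Gamma_\lambda(f,\pi,q^*).\tag{7}$$

The *right chain* of a cell $x$ is $B_0=\{x\}$, $B_{s+1}=B_s^+$. It ends with the first run $B_m$ outside $[N]$, and $m\le L$. The map $B\mapsto B^+$ is at most two-to-one, so a block of scale $s$ lies on at most $2^s$ right chains.

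Let $q^*_{B,+}$ put mass $2^{-s}$ on $\pi^*(x)$ for each $x$ whose right chain contains $B$. Put the remaining mass on expert $1$, whose recommendation is always the pivot's arm. Define $q^*_{B,-}$ symmetrically, using left chains and expert $K$.

Fix $x$, let $b=\pi^*(x)$, and draw $y_s$ uniformly and independently from each $B_s$. Then $N\Gamma_\lambda(f,\pi,q^*)$ is the sum over $x$ of
$$\mathbb E\sum_{s<m}\Big[f\big(y_s,\operatorname{med}\{\pi(y_s),b,\pi(y_{s+1})\}\big)-f(y_s,\pi(y_s))\Big]$$
and the analogous expression for the left chain.

Suppose $b\ge\pi(x)$; the other case is symmetric. Every term of the left chain then vanishes. Put $a_s=\min\{b,\pi(y_s)\}$, so that $\pi(x)=a_0\le\dots\le a_m=b$. The $s$-th term of the right chain equals $f(y_s,a_{s+1})-f(y_s,a_s)$; both expressions are zero if $\pi(y_s)>b$. Since $y_s\ge x$, this term is at least $f(x,a_{s+1})-f(x,a_s)$. These lower bounds telescope to $f(x,b)-f(x,\pi(x))$, which proves (7).

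**Few blocks are active.** Fix a scale $s$, a sign and a nondecreasing $\pi$. Let $o(B)$ be the increase of $\pi$ across the smallest interval containing $B\cup B^\pm$. This interval has length at most $4\cdot2^s$, so each unit step of $\pi$ is counted by at most four blocks. Therefore
$$\sum_Bo(B)\le4K.\tag{8}$$

A call to auditor $(B,\pm)$ has $k_t\le2\,o(B)$. So the auditors of this scale and sign contribute at most $6K2^s/(LN)$ to $\mathbb Ek_t$ in each round. By Lemma 2, their total regret is at most $14\sqrt{Kn\ln K/L}$. There are $2L$ choices of scale and sign, each drawn with probability $1/(2L)$. Hence
$$\mathbb E\sum_t\big[\Gamma_\nu(f_t,\pi_t,q^*)-\Gamma_\nu(f_t,\pi_t,q_t)\big]\le(2L)^2\cdot14\sqrt{Kn\ln K/L}=O(\Lambda^2\sqrt{Kn}).\tag{9}$$

**Changing the measure.** Suppose two policies $\phi,\phi'$ are both constant on each of $k$ runs that partition $[N]$. On each run, $f(x,\phi(x))-f(x,\phi'(x))$ is monotone in $x$ and bounded by 1 in absolute value. By Lemma 1 and summation by parts, its sum against $\nu-\lambda$ over a run of $r$ cells is $O(\sqrt r/N)$. By Cauchy–Schwarz, the total over all runs is $O(\sqrt{k/N})$.

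This applies to $(\pi^*,\pi_t)$ with $k\le2K$. It also applies to each scale and sign in $\Gamma$, once we fix $(b,y)$ for every block. Indeed, by (8) the deviation differs from $\pi$ on at most $4K$ blocks, so $k\le9K$. Thus $|\Gamma_\nu-\Gamma_\lambda|=O(\zeta)$ uniformly, where $\zeta=L\sqrt{K/N}$.

**Conclusion.** The expected reward in round $t$ is that of $\pi_t$ plus $\Gamma_\nu(f_t,\pi_t,q_t)/(2L)$. By (7), the regret of the round is at most the expectation of
$$\big[\Gamma_\nu(f_t,\pi_t,q^*)-\Gamma_\nu(f_t,\pi_t,q_t)\big]+\Big(1-\frac1{2L}\Big)\Gamma_\lambda(f_t,\pi_t,q_t)+O(\zeta).$$
The middle term has nonpositive expectation by (5). By (9), the epoch costs $O(\Lambda^2\sqrt{Kn}+n\zeta)=O(\Lambda^2\sqrt{Kn})$. Summing over epochs completes the proof. ∎

### A.4. Proof of Theorem 5

Let $K$ be the power of two in $[\sqrt T,2\sqrt T)$. Restricting to the bids $0,1/K,\dots,1-1/K$ loses at most $1/K$ per round. Put $u(c,b)=(c-b)^+G(b\mid c)$, the expected utility of submitting $\min\{b,c\}$. Both factors satisfy the inequality in (A1), so
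$$u(c',b)\,u(c,b')\le u(c,b)\,u(c',b')\qquad(c\le c',\ b\le b').\tag{10}$$
Integrals below are taken against the distribution of $c$.

**Algorithm.** Use epochs of lengths $n=1,2,4,\dots$. In each epoch submit $\min\{\sigma(c),c\}$, where $\sigma$ is a nondecreasing policy, initially zero. For an interval $I$ of values and grid bids $b<b'$, let
$$X=\mathbb I(c\in I)\big[(c-b')^+\mathbb I(h\le b')-(c-b)^+\mathbb I(h\le b)\big].$$
The winning bid determines $X$ whenever $\sigma\le b$ on $I$. Let $P^+$ and $P^-$ be the means of the positive and negative parts of $X$. Let $\hat P^\pm$ be their averages over the epoch, and let $\kappa$ be a large constant times $\sqrt{\Lambda/n}$.

The triple $(I,b,b')$ *fires* if $\sqrt{\hat P^+}>\sqrt{\hat P^-}+2\kappa$. The next policy $\sigma'(c)$ is the lowest grid bid $b\ge\sigma(c)$ for which no triple $(I,b,b')$ with $I\subseteq[0,c]$ fires. This rule uses only observed quantities. The set of permitted bids contains the highest grid bid and shrinks as $c$ grows, so $\sigma'$ is well defined and nondecreasing.

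**Concentration.** With probability $1-T^{-2}$, we have $|\sqrt{\hat P^\pm}-\sqrt{P^\pm}|\le\kappa$ for all triples. To see this, apply Bernstein's inequality to the intervals whose endpoints are multiples of $1/T$ in quantile scale. Any other interval is sandwiched between two of these, whose means differ by at most $2/T$. We work on this event in all epochs.

A triple that fires has $P^+>P^-$. One that does not fire has $\sqrt{P^+}\le\sqrt{P^-}+4\kappa$. Since the negative part of $X$ is at most $(b'-b)\mathbb I(c\in I,h\le b)$, such a triple satisfies
$$\int_I\big(u(c,b')-u(c,b)\big)\le8\kappa\Big((b'-b)\int_IG(b\mid c)\Big)^{1/2}+16\kappa^2.\tag{11}$$

Let $b$ be a best grid bid at $c$, with $u(c,b)>0$. By (10), no higher bid is strictly better than $b$ at any value at most $c$. So no triple $(I,b,b')$ with $I\subseteq[0,c]$ ever fires, and $\sigma'(c)\le b$ in every epoch.

**Regret of $\sigma'$.** Let $J$ be a dyadic interval of grid bids with halves $J^-$ and $J^+$. On the interval $S_J=\{c:\sigma'(c)\in J^-\}$, define
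$$g_J(c)=\Big(\max_{b'\in J^+}u(c,b')-\max_{b\in J^-,\,b\ge\sigma'(c)}u(c,b)\Big)^+.$$
The sum of $g_J(c)$ over all $J$ with $c\in S_J$ telescopes to $\max_{b\ge\sigma'(c)}u(c,b)-u(c,\sigma'(c))$. By the preceding paragraph, this is the regret at $c$ against the best grid bid.

Let $\delta=|J|/K$ and $\bar b=\max J^-$. Since $G(\bar b\mid c)$ is nonincreasing, $S_J$ splits into at most $\Lambda$ intervals $S$ of two kinds. On the first kind, $G(\bar b\mid\cdot)$ is positive and varies by at most a factor of 2. On the second, it is at most $1/T$; there is at most one such interval.

Fix $S$ and let $b=\max_S\sigma'$. By the definition of $\sigma'$, (11) holds for all $I\subseteq S$ and $b'\in J^+$. If $S$ is open on the right, this follows by taking a limit.

*First kind.* Take $c\in S$ with $g_J(c)>0$, and let $b'$ be the best bid of $J^+$ at $c$. Then $b'<c$ and $u(c,b')-u(c,b)\ge g_J(c)$. For $c'\ge c$ in $S$, the ratio
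$$\frac{u(c',b')-u(c',b)}{G(b'\mid c')}=(c'-b)\Big(1-\frac{G(b\mid c')}{G(b'\mid c')}\Big)-(b'-b)$$
is nondecreasing in $c'$ by (A1). Also by (A1),
$$\frac{G(b'\mid c')}{G(b'\mid c)}\ge\frac{G(\bar b\mid c')}{G(\bar b\mid c)}\ge\frac12.$$
Hence $u(c',b')-u(c',b)\ge g_J(c)/2$. Apply (11) to $I=S\cap[c,1]$, and let $x$ be its probability. We get
$$g_J(c)\le\min\{1,\ 16\kappa\sqrt{\delta/x}+32\kappa^2/x\}.$$
Integrating gives $\int_Sg_J=O(\kappa\sqrt{\delta\Pr[S]}+\kappa^2\Lambda)$.

*Second kind.* Here $u(c,b)\le G(b\mid c)\le1/T\le\kappa^2$. So (11) gives $\int_Su(c,b')=O(\kappa^2)$ for each $b'\in J^+$, and $\int_Sg_J=O(|J|\kappa^2)$.

For a fixed size $|J|$ there are at most $\Lambda/\delta$ intervals $S$, and they are disjoint. By Cauchy–Schwarz, their total contribution is $\tilde O(\kappa+K\kappa^2)$. Summing over sizes, the next epoch has regret $\tilde O(\sqrt n+K)$ against grid bids. Summing over epochs and adding $T/K$ gives $\tilde O(\sqrt T)$. ∎

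## Appendix B. Lower Bound for Learning to Bid

We prove Theorem 6 by giving each value its own perturbed equal-utility instance, as in Kleinberg and Leighton (2003).

Let $m=\lceil T^{1/4}\rceil\ge2$ and $\delta=1/(8m)$. The value is uniform on the points $c_a=3/4+a\delta$, $a\in[m]$. The competing bid is supported on $b_i=i\delta$, $i\in[m]$, and $b_{m+1}=1$. Draw $\pi:[m]\to[m]$ uniformly at random, and set
$$G(b_i\mid c_a)=\frac{1+\delta\,\mathbb I(i=\pi(a))}{4(c_a-b_i)}\in\Big[\frac27,\frac12\Big],\qquad i\in[m].$$
Reducing $c_a-b_i$ by $\delta$ multiplies its reciprocal by at least $1+\delta$. So $G$ is nondecreasing in $i$ and nonincreasing in $a$, as required.

At value $c_a$, the bid $b_{\pi(a)}$ earns $(1+\delta)/4$. Call a bid *correct* if it lies in $[b_{\pi(a)},b_{\pi(a)+1})$. Every other decision earns at most $1/4$.

Fix $a$, and condition on the sequence of values and on the other coordinates of $\pi$. Let $T_a$ be the number of rounds with value $c_a$. Let $N_i$ count those with a bid in $[b_i,b_{i+1})$. Write $\mathbb E_i$ for expectation when $\pi(a)=i$, and $\mathbb E_0$ for expectation when the perturbation at $c_a$ is removed.

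Each round counted by $N_i$ contributes at most $\delta^2$ to the Kullback–Leibler divergence between these two instances. The other rounds contribute nothing. By Pinsker's inequality and Cauchy–Schwarz,
$$\frac1m\sum_i\mathbb E_iN_i\le\frac1m\sum_i\Big(\mathbb E_0N_i+T_a\delta\sqrt{\mathbb E_0N_i/2}\Big)\le\frac{T_a}m+\frac{\delta T_a^{3/2}}{\sqrt{2m}} .$$
Since $T_a$ is binomial with mean $T/m\ge1$, we have $\mathbb ET_a^{3/2}\le2(T/m)^{3/2}$. Summing over $a$, the expected number of correct bids is at most
$$T\Big(\frac1m+\frac{\sqrt2}8\sqrt{T/m^4}\Big)\le\frac{3T}4 .$$
The regret, averaged over $\pi$, is therefore at least $\delta T/16=\Omega(T^{3/4})$. ∎
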